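# Exact Conditions for the Convergence of RLS-TD(λ) with Infinitely Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive least-squares temporal-difference algorithm RLS-TD($\lambda$) is known to converge with probability one when it uses finitely many linearly independent features and its sample matrices remain invertible. In this paper, convergence with probability one is proved for the unmodified algorithm with infinitely many features, as arise in kernel methods. The initializing constant $\delta$ is held fixed. The rewards need only a second moment, and no assumption is made on the smoothness or representability of the value function or on the decay of the feature spectrum.

Two conditions are used, and both are shown to be exact. The first bounds $\delta\sup_x\|\phi(x)\|^2$ by an explicit function of $\gamma$ and $\lambda$. Below this threshold every sample matrix is invertible, and at the threshold the estimates can diverge. The second condition compares the stationary mass of each set with the probability of hitting it. It implies that, below the threshold, the algorithm converges for all bounded features and all square-integrable rewards if and only if the Markov chain has an $L^2$ spectral gap. Geometric ergodicity is not sufficient.

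## 1. Introduction

Learning prediction is the problem of estimating the value function of a fixed policy from observed transitions, and it is a component of most reinforcement learning controllers. For large state spaces, it is usually solved by temporal-difference (TD) learning (Sutton, 1988) with a linear function approximator. Least-squares versions of TD learning need no step-size schedule (Bradtke and Barto, 1996; Boyan, 2002). Xu, He and Hu (2002) introduced the recursive algorithm RLS-TD($\lambda$) and proved that it converges with probability one on ergodic Markov chains.

Their proof divides the sample matrix by the number of observations and inverts the limit. This is possible only for finitely many features. With kernel approximators (Engel, Mannor and Meir, 2005; Xu, Hu and Lu, 2007), the limit is a compact operator without a bounded inverse. Existing analyses of this case tune the regularization to the sample size. RLS-TD($\lambda$) does no such tuning. Its only regularization is the initial variance matrix $\delta I$, which amounts to a ridge parameter $1/(\delta n)$ after $n$ observations.

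This paper determines when that is enough. There are three results.

1. RLS-TD($\lambda$) converges with probability one for infinitely many features, provided that $\delta$ is below an explicit threshold and a hitting condition holds. The hitting condition can be omitted when the features approximate the value function arbitrarily well.
2. On every chain considered, the hitting condition is necessary for convergence over the class of features of a given size.
3. The threshold on $\delta$ cannot be raised, for any $0<\gamma<1$ and any $\lambda$.

Section 2 fixes the notation and reviews earlier results. Section 3 states the convergence theorem, and Section 4 states its two converses with examples. Section 5 lists what remains open. The proofs are given in the appendices.

## 2. Previous Work on Least-Squares Temporal-Difference Algorithms

Let $\{x_t\}$ be a Markov chain with transition kernel $P$ on a standard Borel space $S$, and let $r_t=r(x_t,x_{t+1})$ be the reward. Fix $0\le\gamma<1$ and $0\le\lambda\le1$, and put $\beta=\gamma\lambda$. The features form a measurable map $\phi:S\to\mathcal H$, where $\mathcal H$ is $\mathbb R^K$ or $\ell^2$. Write

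$$\phi_t=\phi(x_t),\qquad f_w(x)=\phi(x)^Tw,\qquad \bar\phi=\sup_x\|\phi(x)\|.$$

The eligibility trace is $z_t=\beta z_{t-1}+\phi_t$, with $z_{-1}=0$. Let $\psi_t=\phi_t-\gamma\phi_{t+1}$. Starting from $W_0\in\mathcal H$ and $\Gamma_0=\delta I$, RLS-TD($\lambda$) with unit forgetting factor computes

$$k_t=\frac{\Gamma_tz_t}{1+\psi_t^T\Gamma_tz_t},\qquad W_{t+1}=W_t+k_t(r_t-\psi_t^TW_t),\qquad \Gamma_{t+1}=\Gamma_t-k_t\psi_t^T\Gamma_t. \tag{1}$$

By the matrix inversion lemma, the iterates solve

$$(\delta^{-1}I+A_n)W_n=\delta^{-1}W_0+\sum_{t<n}z_tr_t,\qquad A_n=\sum_{t<n}z_t\psi_t^T. \tag{2}$$

We take (2) as the definition of $W_n$ whenever its operator is invertible. The value estimate is $V_n=f_{W_n}$.

Theorem 1 of Xu et al. (2002) states that $W_n$ converges to the TD($\lambda$) solution of Tsitsiklis and Van Roy (1997). It assumes a countable ergodic chain, second moments, finitely many linearly independent features, and invertibility at every step. Related convergence theorems are due to Nedić and Bertsekas (2003) and Yu (2012). Finite-sample bounds were obtained by Lazaric, Ghavamzadeh and Munos (2012) and by Tagorti and Scherrer (2015). For ordinary linear TD, Wang and Zhang (2026) removed linear independence. All of these results concern finitely many features.

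For infinite-dimensional approximators, Farahmand et al. (2016) and Duan, Wang and Wainwright (2021) studied regularized least-squares TD with independent transitions. The closest work to ours is that of Duan and Wainwright (2022), who bound the error of kernel multi-step estimates on a single trajectory. They assume a uniform mixing condition and a fixed point in the reproducing kernel Hilbert space, and their ridge parameter depends on the sample size and the kernel spectrum. They also show that temporal dependence matters chiefly when the model is misspecified. Berthier, Kobeissi and Bach (2022) allow a value function outside the Hilbert space for kernel TD(0). Their single-trajectory result uses a source condition, uniform mixing and a projection step.

These papers give rates under their assumptions. They do not give convergence with probability one at fixed $\delta$, or identify the chains on which it holds.

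## 3. The Convergence of RLS-TD($\lambda$) with General Features

**Assumption 1.** *There are a measurable set $O$ and a distribution $\nu$ such that $P(x,\cdot)=\nu$ for all $x\in O$. The chain reaches $O$ with probability one, and the time between successive visits has a finite mean $\bar\tau$.*

For a countable ergodic chain, any single state can serve as $O$. Positive Harris recurrent chains with a one-step minorization satisfy the assumption after the usual splitting (Meyn and Tweedie, 2009).

A *cycle* $(y_1,\dots,y_\tau)$ consists of the states after one visit to $O$, up to and including the next visit. The cycles are independent and identically distributed. Define

$$\pi(B)=\frac1{\bar\tau}E\sum_{t=1}^{\tau}1_B(y_t),\qquad q(B)=\Pr\{\text{a cycle meets }B\}. \tag{3}$$

Then $\pi$ is the invariant distribution, and the strong law of large numbers holds for integrable functions of $(x_t,x_{t+1})$. Since $\bar\tau\pi(B)\le E[\tau;\text{the cycle meets }B]$,

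$$q(B_k)\to0\quad\text{implies}\quad\pi(B_k)\to0. \tag{4}$$

**Assumption 2.** *The stationary expectation of $r(x_t,x_{t+1})^2$ is finite.*

**Assumption 3.** $\int\|\phi\|^2d\pi<\infty$.

Let $\|\cdot\|_p$ be the norm of $L^p(\pi)$, and let $\mathcal F$ be the closure of $\{f_w:w\in\mathcal H\}$ in $L^2(\pi)$. The true value function is $V^*=(I-\gamma P)^{-1}\bar r$, where $\bar r(x)=\int r(x,x')P(x,dx')$.

The operator $L=(I-\beta P)^{-1}(I-\gamma P)$ satisfies $\|I-L\|\le(\gamma-\beta)/(1-\beta)<1$ on $L^2(\pi)$. If $\Pi$ is the orthogonal projection onto $\mathcal F$, the map $V\mapsto\Pi(V+L(V^*-V))$ is therefore a contraction. Its fixed point is the unique $V_\lambda\in\mathcal F$ for which

$$g=L(V^*-V_\lambda)\quad\text{satisfies}\quad\int g\,\phi\,d\pi=0. \tag{5}$$

For finitely many features, $V_\lambda$ is the usual TD($\lambda$) solution. If $V^*\in\mathcal F$, then $V_\lambda=V^*$ and $g=0$.

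Two further notions are needed. The first is the threshold

$$\delta^*=\frac{2}{\gamma^2}\Big(1-\lambda\gamma^2+\sqrt{(1-\gamma^2)(1-\lambda^2\gamma^2)}\Big), \tag{6}$$

with $\delta^*=\infty$ for $\gamma=0$. Second, a function $\kappa\ge0$ is said to satisfy the *hitting condition* if there is a finite constant $C_\kappa$ such that

$$\int_B\kappa^2\,d\pi\le C_\kappa\,q(B)\qquad\text{for every measurable }B. \tag{7}$$

Informally, (7) excludes sets that carry much stationary mass but are visited only in rare, long bursts.

We say that the chain has a *spectral gap* if there is a constant $C$ such that every $f\in L^2(\pi)$ with mean zero can be written as $f=h-Ph$ with $\|h\|_2\le C\|f\|_2$. This holds whenever some power of $P$ has norm less than one on the mean-zero functions. Examples are uniformly ergodic chains and reversible geometrically ergodic chains (Roberts and Rosenthal, 1997).

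**Proposition 1.** *Under Assumption 1, the function $\kappa\equiv1$ satisfies the hitting condition if and only if the chain has a spectral gap.*

On a chain with a spectral gap, (7) thus holds for every bounded $\kappa$. The main result can now be stated.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $W_0\in\mathcal H$ and $\delta>0$. Suppose that at least one of the following is true:*

- *(a) the number of features is finite;*
- *(b) $\delta\bar\phi^2<\delta^*$ and $V^*\in\mathcal F$;*
- *(c) $\delta\bar\phi^2<\delta^*$ and $\kappa=\|\phi\|$ satisfies the hitting condition.*

*Then, with probability one, $W_n$ is defined for all large $n$,*

$$\frac1n\sum_{t=0}^n\big(V_n(x_t)-V_\lambda(x_t)\big)^2\to0,\qquad\text{and}\qquad V_n\to V_\lambda\ \text{in }\pi\text{-measure}. \tag{8}$$

*In case (a), the convergence also holds in $L^2(\pi)$. In cases (b) and (c), the recursion (1) is defined at every step of every trajectory. If in these cases the chain has a spectral gap, then with probability one $\|V_n-V_\lambda\|_p\to0$ for all $1\le p<2$.*

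Proposition 1 is proved in Appendix B and Theorem 1 in Appendix C.

On a countable ergodic chain, (8) gives $V_n(x)\to V_\lambda(x)$ at every state. For finitely many independent features this is equivalent to convergence of the weights, so case (a) contains the theorem of Xu et al. (2002). That case is a routine extension, and the new content lies in (b) and (c). Case (b) covers every bounded kernel whose function space is dense in $L^2(\pi)$, however slowly the chain mixes. Case (c) allows arbitrary misspecification. In both cases $V_\lambda$ need not equal $f_w$ for any $w$, and invertibility is a conclusion instead of an assumption.

The threshold can be checked without any knowledge of the chain. For $\gamma=0.95$, it is about $2.91$ at $\lambda=0$ and $0.43$ at $\lambda=1$.

## 4. Learning Prediction When the Conditions Fail

The hitting condition is necessary on each individual chain.

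**Theorem 2.** *Let Assumption 1 hold, and let $\kappa\ge0$ in $L^2(\pi)$ violate the hitting condition. For any $\gamma$, $\lambda$ and $\delta>0$, there are linearly independent features with $\|\phi\|\le\kappa$, a reward with $|r|\le1$, and a set $B_0$ with $\pi(B_0)>0$ on which $V^*>0$, with the following property. If $W_0=0$, then with probability one*

- *$V_n\to V^*$ on $B_0$ along one sequence of times, and*
- *$|V_n|\le V^*/2$ on $B_0$ along another.*

**Corollary 1.** *Let Assumption 1 hold, and let $\kappa\ge0$ satisfy $\delta\sup\kappa^2<\delta^*$. RLS-TD($\lambda$) converges in $\pi$-measure with probability one, for all features with $\|\phi\|\le\kappa$ and all rewards satisfying Assumption 2, if and only if $\kappa$ satisfies the hitting condition. When $\kappa$ is a positive constant, this holds if and only if the chain has a spectral gap.*

The corollary follows from Theorem 1(c), Theorem 2 and Proposition 1. Two consequences of Theorem 2 show how the infinite-dimensional case differs from the finite one.

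(1) *Geometric ergodicity is not enough.* From a state $o$, let the chain enter, with probability $2^{-k}$, a deterministic path of $k$ states that leads back to $o$. The chain is aperiodic and its return time has an exponential moment, so it is geometrically ergodic. But the $k$-th path $B$ has $\pi(B)/q(B)=k/\bar\tau$. Hence RLS-TD($\lambda$) oscillates forever for some bounded features and bounded rewards. That geometric ergodicity need not give an $L^2$ gap is known (Kontoyiannis and Meyn, 2012; Lamperski, 2026).

(2) *No moment condition can replace bounded features.* Since $q(B)\le\bar\tau\pi(B)$, condition (7) forces $\kappa$ to be essentially bounded. Theorem 2 therefore applies to every essentially unbounded $\kappa\in L^2(\pi)$.

The threshold (6) is exact as well.

**Theorem 3.** *Let $0<\gamma<1$, $0\le\lambda\le1$ and $b>0$, and suppose $\delta b^2\ge\delta^*$. There are a countable chain with a spectral gap and features with $\bar\phi\le b$ such that the following holds for $r\equiv1$ and $W_0=0$. The recursion (1) is defined at every step, but with probability one*

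$$\limsup_n\frac1n\sum_{t=0}^nV_n(x_t)^2=\infty\qquad\text{and}\qquad\limsup_n\|V_n\|_1=\infty.$$

Thus the invertibility assumption of Xu et al. (2002) cannot take the place of the bound on $\delta$. Theorems 2 and 3 are proved in Appendix D.

## 5. Conclusions and Future Work

RLS-TD($\lambda$) with a fixed initial variance matrix converges with probability one for infinitely many features. The admissible values of $\delta$ are given by a sharp formula in $\gamma$ and $\lambda$. For misspecified features, the admissible chains are characterized by the hitting condition, which reduces to the spectral gap for the class of all bounded features.

Several questions are not settled here. In cases (b) and (c), convergence is proved in the empirical $L^2$ norm and, given a gap, in $L^p(\pi)$ for $p<2$. The endpoint $L^2(\pi)$ remains open. Theorem 3 does not decide whether convergence in measure alone can persist above the threshold. Forgetting factors below one and off-policy sampling also remain to be studied.

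## Appendix A. A Pathwise Inequality for RLS-TD($\lambda$)

In the appendices, $c$ and $C$ denote positive deterministic constants that may change from line to line. For a positive operator $G$, write $\|w\|_G^2=w^TGw$. Put

$$G_n=I+\sum_{t=0}^n\phi_t\phi_t^T,\qquad |w|_n^2=\|w\|_{G_n}^2=\|w\|^2+\sum_{t=0}^nf_w(x_t)^2,$$

and let $|\zeta|_{n*}=\|\zeta\|_{G_n^{-1}}$ be the dual norm. Young's convolution inequality gives

$$\sum_{t<n}(w^Tz_t)^2\le(1-\beta)^{-2}\sum_{t<n}f_w(x_t)^2. \tag{9}$$

Hence, for any real numbers $a_t$,

$$\Big|\sum_{t<n}a_tz_t\Big|_{n*}\le\frac1{1-\beta}\Big(\sum_{t<n}a_t^2\Big)^{1/2}. \tag{10}$$

Define $u>v\ge0$ by $u^2+v^2=1+\gamma\beta$ and $2uv=\gamma+\beta$, and let $\rho=u^2-\gamma\beta$. Then

$$u^2-v^2=\sqrt{(1-\gamma^2)(1-\beta^2)},\qquad 2\rho=1-\gamma\beta+u^2-v^2,\qquad \frac1{\delta^*}=\frac{\gamma^2}{4\rho}.$$

**Lemma 1.** *For real numbers $f_0,\dots,f_n$, let $s_{-1}=0$, $s_t=\beta s_{t-1}+f_t$ and $Q_n=\sum_{t<n}s_t(f_t-\gamma f_{t+1})$. Then*

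$$Q_n+\frac{f_n^2}{\delta^*}=\sum_{t<n}(vs_t-us_{t-1})^2+\rho\Big(s_{n-1}-\frac{\gamma f_n}{2\rho}\Big)^2. \tag{11}$$

*Moreover, for positive constants $c_0,C_0$ depending only on $\gamma$ and $\lambda$,*

$$Q_n\ge c_0\sum_{t=0}^nf_t^2-C_0f_n^2. \tag{12}$$

Inequality (12) is a version with traces of the pathwise contraction used by Lazaric et al. (2012). Identity (11) gives the exact cost of the last state.

*Proof.* Shifting an index gives

$$Q_n=\sum_{t<n}(s_t-\gamma s_{t-1})f_t-\gamma s_{n-1}f_n.$$

Since $f_t=s_t-\beta s_{t-1}$, comparing coefficients shows that

$$(s_t-\gamma s_{t-1})f_t=(vs_t-us_{t-1})^2+\rho(s_t^2-s_{t-1}^2).$$

Summing and completing the square proves (11).

We also have $(s_t-\gamma s_{t-1})f_t=f_t^2-(\gamma-\beta)s_{t-1}f_t$. With $F^2=\sum_{t<n}f_t^2$, Young's inequality gives

$$Q_n\ge\frac{1-\gamma}{1-\beta}F^2-\frac{\gamma}{1-\beta}F|f_n|,$$

which implies (12). ∎

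For $f_t=f_w(x_t)$ we have $Q_n=w^TA_nw$ and $f_n^2\le\bar\phi^2\|w\|^2$. By (11), $Q_n\ge-f_n^2/\delta^*$. Averaging this with (12), with weights $1-\eta$ and $\eta$, gives

$$w^T(\delta^{-1}I+A_n)w\ge\eta c_0\sum_{t\le n}f_t^2+\Big[\frac1\delta-\bar\phi^2\Big(\frac{1-\eta}{\delta^*}+\eta C_0\Big)\Big]\|w\|^2.$$

If $\delta\bar\phi^2<\delta^*$, the bracket is positive for small $\eta>0$. Thus, for every trajectory and every $n$,

$$w^T(\delta^{-1}I+A_n)w\ge c\,|w|_n^2\qquad\text{for all }w\in\mathcal H. \tag{13}$$

Whenever (13) holds, $\delta^{-1}I+A_n$ is invertible. Let $d_t(w)=r_t-\psi_t^Tw$. By (2),

$$(\delta^{-1}I+A_n)(W_n-w)=\delta^{-1}(W_0-w)+\sum_{t<n}z_td_t(w).$$

Taking the inner product with $W_n-w$ and using (13) yields

$$c\,|W_n-w|_n\le\delta^{-1}\|W_0-w\|+\Big|\sum_{t<n}z_td_t(w)\Big|_{n*}. \tag{14}$$

## Appendix B. The Hitting Condition and the Proof of Proposition 1

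The next lemma is an analogue of Maz'ya's capacitary inequality (Maz'ya, 2011), with $q$ in the role of capacity. Its proof uses the argument of Doob's maximal inequality and does not require reversibility.

**Lemma 2.** *Let $\kappa$ satisfy (7), and let $f\in L^2(\pi)$. Put*

$$X=\sum_{t=1}^\tau(\kappa|f|)(y_t),\qquad h(x)=E_x\sum_{t=0}^{T_O}(\kappa|f|)(x_t),$$

*where $T_O=\min\{t\ge0:x_t\in O\}$. Then $EX^2\le C\|f\|_2^2$ and $\|\kappa h\|_2\le C\|f\|_2$, with $C$ independent of $f$.*

*Proof.* Taking $B=S$ in (7) shows that $\kappa\in L^2(\pi)$, so $EX<\infty$. Fix $M>0$. For $x\ge0$ let

$$\Psi(x)=\max_{0\le s\le M}(2xs-s^2).$$

This function is convex, $\Psi(0)=0$ and $\Psi'(x)=2(x\wedge M)$. In particular $E\Psi(X)<\infty$.

Let $h^*=\max_{t\le\tau}h(y_t)$ and $U=h^*\wedge M$. Stopping the cycle when it first enters $\{h>s\}$ gives $s\Pr\{h^*>s\}\le E[X;h^*>s]$. Integrating over $0<s<M$, and using $\Psi(X)\ge XU-U^2/4$, we obtain

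$$EU^2\le2E[XU]\le2E\Psi(X)+\tfrac12EU^2.$$

So $EU^2\le4E\Psi(X)$. Applying (7) to the sets $\{h>s\}$ now gives

$$\|\kappa(h\wedge M)\|_2^2\le C_\kappa\int_0^M2s\Pr\{h^*>s\}\,ds=C_\kappa EU^2\le4C_\kappa E\Psi(X). \tag{15}$$

Let $X_t$ be the part of the sum $X$ from time $t$ onward. By convexity,

$$\Psi(X)\le2\sum_{t\le\tau}(\kappa|f|)(y_t)\,(X_t\wedge M).$$

The Markov property, Jensen's inequality, (3) and (15) give

$$E\Psi(X)\le2\bar\tau\int\kappa|f|\,(h\wedge M)\,d\pi\le4\bar\tau\|f\|_2\big(C_\kappa E\Psi(X)\big)^{1/2}.$$

Hence $E\Psi(X)\le16C_\kappa\bar\tau^2\|f\|_2^2$. Let $M\to\infty$ here and in (15). ∎

*Proof of Proposition 1.* Suppose that (7) holds for $\kappa\equiv1$, and let $f\in L^2(\pi)$ have mean zero. By Lemma 2, the function $h(x)=E_x\sum_{t=0}^{T_O}f(x_t)$ satisfies $\|h\|_2\le C\|f\|_2$. Outside $O$ we have $h=f+Ph$. On $O$ we have $h=f$ and $Ph=\int h\,d\nu=\bar\tau\int f\,d\pi=0$. So $h-Ph=f$.

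Conversely, suppose that there is a gap. Since $\pi(O)=1/\bar\tau$, the function $f=1_B-\bar\tau\pi(B)1_O$ has mean zero, and $\|f\|_2^2\le C\pi(B)$. Write $f=h-Ph$ with $\|h\|_2^2\le C\pi(B)$. Let $N_B$ be the number of visits of a cycle to $B$, and let $y_0\in O$ precede the cycle. Because $Ph$ is constant on $O$,

$$N_B-\bar\tau\pi(B)=\sum_{t=1}^\tau f(y_t)=\sum_{t=1}^\tau\big(h(y_t)-Ph(y_{t-1})\big).$$

The last sum is a stopped martingale with second moment at most $\bar\tau\|h\|_2^2$. Thus $EN_B^2\le C\pi(B)$. By the Cauchy–Schwarz inequality, $(\bar\tau\pi(B))^2\le q(B)EN_B^2$, and (7) follows. ∎

## Appendix C. Proof of Theorem 1

The last term of (14) contains a martingale part and a part caused by misspecification. These are bounded in Lemmas 3 and 4. Lemma 5 then passes from the observed states to the whole state space.

**Lemma 3.** *Let Assumptions 1 and 3 hold. Let $\varepsilon(x,x')$ have a finite stationary second moment, with $\int\varepsilon(x,x')P(x,dx')=0$ for $\pi$-almost every $x$. Put $\varepsilon_t=\varepsilon(x_t,x_{t+1})$. Then $|\sum_{t<n}z_t\varepsilon_t|_{n*}=o(\sqrt n)$ with probability one.*

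*Proof.* We follow the argument of Lai and Wei (1982). Suppose first that $|\varepsilon|\le R$ and that the conditional mean vanishes everywhere. Put

$$Z_n=I+\sum_{t<n}z_tz_t^T,\quad M_n=\sum_{t<n}z_t\varepsilon_t,\quad J_n=M_n^TZ_n^{-1}M_n,\quad a_n=z_n^TZ_n^{-1}M_n,\quad h_n=z_n^TZ_n^{-1}z_n.$$

The matrix inversion lemma gives

$$J_{n+1}-J_n=\frac{2a_n\varepsilon_n-a_n^2+h_n\varepsilon_n^2}{1+h_n}.$$

The local martingale $\sum_{t<n}a_t\varepsilon_t/(1+h_t)$ has predictable variation at most $R^2D_n$, where $D_n=\sum_{t<n}a_t^2/(1+h_t)$. By the martingale strong law it is $O(1)+o(D_n)$. Therefore

$$J_n\le O(1)+R^2\sum_{t<n}\log(1+h_t)=O(1)+R^2\log\det Z_n.$$

Let $\Pi_d$ project onto the first $d$ coordinates, and let $\Pi_d^\perp=I-\Pi_d$. From $zz^T\preceq2\Pi_dzz^T\Pi_d+2\Pi_d^\perp zz^T\Pi_d^\perp$ we get

$$\log\det Z_n\le d\log\Big(1+2\sum_{t<n}\|z_t\|^2\Big)+2\sum_{t<n}\|\Pi_d^\perp z_t\|^2.$$

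By (9), applied to each coordinate, and the strong law,

$$\limsup_n n^{-1}\log\det Z_n\le C\int\|\Pi_d^\perp\phi\|^2d\pi.$$

The right side tends to zero as $d$ grows, so $J_n=o(n)$. Inequality (9) also gives $Z_n\preceq(1-\beta)^{-2}G_n$, which proves the bounded case.

In general, let $\varepsilon'$ be $\varepsilon1\{|\varepsilon|\le R\}$ minus its conditional mean given $x$. The bounded case applies to $\varepsilon'$. By (10) and the strong law,

$$\limsup_n n^{-1}\Big|\sum_{t<n}z_t(\varepsilon_t-\varepsilon_t')\Big|_{n*}^2\le C\,E_\pi[\varepsilon^2;|\varepsilon|>R].$$

Let $R\to\infty$ through the integers. ∎

**Lemma 4.** *Let Assumption 1 hold, and let $\kappa=\|\phi\|$ satisfy (7). If $g\in L^2(\pi)$ and $\int g\phi\,d\pi=0$, then $|\sum_{t<n}g(x_t)\phi_t|_{n*}=o(\sqrt n)$ with probability one.*

*Proof.* With sums taken over the states of the $i$-th cycle, define

$$\xi_i=\sum g\phi,\qquad Y_i=\sum\phi\phi^T,\qquad U_i=\sum g^2+\Big(\sum\kappa|g|\Big)^2.$$

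These triples are independent and identically distributed, and $E\xi_1=0$. Lemma 2 gives $EU_1<\infty$, so $\max_{i\le N}U_i=o(N)$ almost surely. Also,

$$\|\xi_i\|^2\le U_i,\qquad\xi_i\xi_i^T\preceq U_iY_i. \tag{16}$$

The operator $\Lambda=EY_1$ has finite trace. Let $\alpha_j$ be its positive eigenvalues and $e_j$ the corresponding orthonormal eigenvectors. Almost surely, each $\xi_i$ lies in the closed span of the $e_j$. Let $\Pi_N^+$ and $\Pi_N^-$ project onto the eigenvectors with $\alpha_j>1/N$ and $\alpha_j\le1/N$, respectively.

Suppose that $m$ cycles are complete at time $n-1$. The sum in the lemma differs from $\sum_{i\le m}\xi_i$ by a vector of norm at most $O(1)+U_{m+1}^{1/2}=o(\sqrt n)$. Let $N$ be the power of two with $N/2<m\le N$. Then $N\le2n$ and $G_n\succeq I+\sum_{i\le N/2}Y_i$. It suffices to show that both spectral parts of $\sum_{i\le m}\xi_i$ have dual norm $o(\sqrt N)$. Below, $N\ge4$ ranges over powers of two.

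*Large eigenvalues.* Let $\Sigma$ be the sum of the $l=N/4$ operators $Y_i$ with even $i\le N/2$, and let $G=I+\Sigma\preceq G_n$. For fixed $w$, write

$$l\Lambda w=\Sigma w+(l\Lambda-\Sigma)w,$$

as in one step of the golfing scheme of Gross (2011). We have $\|\Sigma w\|_{G^{-1}}^2\le w^T\Sigma w$. Lemma 2, applied to $f_w$, gives

$$E\|(l\Lambda-\Sigma)w\|^2\le l\,E\|Y_1w\|^2\le Cl\,w^T\Lambda w.$$

Hence $E\|\Lambda w\|_{G^{-1}}^2\le Cw^T\Lambda w/N$. Equivalently, for fixed $\zeta$ in the range of $\Pi_N^+$,

$$E\|\zeta\|_{G^{-1}}^2\le C\sum_j\frac{(e_j^T\zeta)^2}{N\alpha_j}.$$

The odd cycles are independent of $G$. Doob's inequality, applied conditionally on $G$, therefore gives

$$\frac1NE\max_{m\le N}\Big\|\sum_{i\le m,\ i\text{ odd}}\Pi_N^+\xi_i\Big\|_{G^{-1}}^2\le C\sum_{j:\,\alpha_j>1/N}\frac{E(e_j^T\xi_1)^2}{N\alpha_j}.$$

The sum of the right side over $N$ is at most $2CE\|\xi_1\|^2<\infty$. So the maximum is $o(N)$ almost surely. The same argument applies with odd and even exchanged.

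*Small eigenvalues.* Here we use only $|\zeta|_{n*}\le\|\zeta\|$. Put

$$\tilde\xi_i=1\{U_i\le N\}\,\Pi_N^-\xi_i,\qquad\eta_i=\tilde\xi_i-E\tilde\xi_i.$$

Almost surely, for large $N$ the truncation changes no term with $i\le N$. Since $E\xi_1=0$,

$$N\|E\tilde\xi_1\|\le N\,E[U_1^{1/2};U_1>N]\le\sqrt N\,E[U_1;U_1>N]=o(\sqrt N).$$

It remains to bound

$$\Big\|\sum_{i\le m}\eta_i\Big\|^2=\sum_{i\le m}\|\eta_i\|^2+2R_m,\qquad R_m=\sum_{i<j\le m}\eta_i^T\eta_j.$$

For fixed $N_0\le N$, the diagonal sum is at most $2\sum_{i\le N}\|\Pi_{N_0}^-\xi_i\|^2+o(1)$. It is $o(N)$ by the strong law, because $E\|\Pi_{N_0}^-\xi_1\|^2\to0$ as $N_0\to\infty$.

For the cross terms, centering in each variable does not increase the second moment. By symmetry and (16),

$$\begin{aligned}E(\eta_1^T\eta_2)^2&\le2E[(\tilde\xi_1^T\tilde\xi_2)^2;U_2\le U_1]\le2E[U_1\,\tilde\xi_1^TY_2\tilde\xi_1]\\&=2E[U_1\,\tilde\xi_1^T\Lambda\tilde\xi_1]\le\frac2NE[U_1^2;U_1\le N].\end{aligned}$$

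The sum of the last expression over $N$ is at most $4EU_1$. The sequence $R_m$ is a martingale, and the terms $\eta_i^T\eta_j$ are uncorrelated. Hence

$$N^{-2}E\max_{m\le N}R_m^2\le2E(\eta_1^T\eta_2)^2.$$

This is summable over $N$, so $\max_{m\le N}|R_m|=o(N)$ almost surely. ∎

**Lemma 5.** *Let Assumption 1 hold and let $\bar\phi<\infty$. With probability one, for all large $n$, all $w$ with $|w|_n^2\le n$, and all $M\in\{2,4,8,\dots\}$,*

$$q(\{|f_w|>2M\})\le C\,\frac{\log M}{M^2}. \tag{17}$$

*Proof.* We apply the PAC-Bayes margin argument (Langford and Shawe-Taylor, 2002; McAllester, 2003) to cycles. The set in (17) is empty unless $M\le\bar\phi\sqrt n$, so only such $M$ need be considered. Put

$$m=\lfloor n/(2\bar\tau)\rfloor,\qquad\sigma^2=\frac{M^2}{4\bar\phi^2\log M}.$$

Let $\mathcal N_w$ be the law of a sequence $\omega$ with independent $N(w_j,\sigma^2)$ coordinates. Define $f_\omega(x)$ as the upper limit of the partial sums of $\sum_j\omega_j\phi(x)_j$. Under $\mathcal N_w$ it is Gaussian, with mean $f_w(x)$ and variance at most $\sigma^2\bar\phi^2$.

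Let $B_\omega=\{|f_\omega|>2M\}$, and let $D_\omega$ be the number of the first $m$ cycles that meet $B_\omega$. For fixed $\omega$ this number is binomial, so $E\exp(mq(B_\omega)/2-D_\omega)\le1$. By Fubini's theorem and Markov's inequality,

$$\int\exp\big(mq(B_\omega)/2-D_\omega\big)\,d\mathcal N_0\le n^2$$

except on an event of probability at most $n^{-2}$. There are $O(\log n)$ values of $M$. So almost surely this bound holds for all of them once $n$ is large. For large $n$, the first $m$ cycles also end by time $n$.

The relative entropy of $\mathcal N_w$ with respect to $\mathcal N_0$ is $\|w\|^2/(2\sigma^2)$. The Donsker–Varadhan inequality therefore gives, simultaneously for all $w$,

$$\frac m2\int q(B_\omega)\,d\mathcal N_w\le\int D_\omega\,d\mathcal N_w+\frac{\|w\|^2}{2\sigma^2}+2\log n.$$

If a cycle contains a state with $|f_w|>2M$, the first such state belongs to $B_\omega$ with $\mathcal N_w$-probability at least $1/2$. Thus the left side is at least $\frac m4q(\{|f_w|>2M\})$.

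When $|w|_n^2\le n$, at most $n/M^2$ times $t\le n$ have $|f_w(x_t)|>M$. The Gaussian tail bound at the remaining times gives

$$\int D_\omega\,d\mathcal N_w\le\frac n{M^2}+2(n+1)e^{-M^2/(2\sigma^2\bar\phi^2)}=\frac{3n+2}{M^2}.$$

Finally, both $\|w\|^2/(2\sigma^2)$ and $\log n$ are at most $Cn\log M/M^2$ for large $n$ and $2\le M\le\bar\phi\sqrt n$. ∎

*Proof of Theorem 1.* Fix finite-valued versions of $V_\lambda$ and of the function $g$ in (5), and write $g_t=g(x_t)$. We first show that, almost surely, (13) holds for large $n$ and

$$\Big|\sum_{t<n}g_t\phi_t\Big|_{n*}=o(\sqrt n). \tag{18}$$

In cases (b) and (c), Appendix A gives (13) for all $n$ on every trajectory, so (1) is always defined. In case (b), $g_t=0$ almost surely for $t>T_O$, which gives (18). In case (c), (18) is Lemma 4.

In case (a), let $\Pi_1$ project onto the range of $\int\phi\phi^Td\pi$. Almost surely $\phi_t$ lies in this range for $t>T_O$, and the strong law gives

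$$G_n\succeq I+cn\Pi_1\quad\text{for large }n. \tag{19}$$

It also gives $\|\phi_n\|^2=o(n)$ and $\|\sum_{T_O<t<n}g_t\phi_t\|=o(n)$. The second estimate and (19) imply (18). The first implies $f_w(x_n)^2\le o(1)|w|_n^2$ uniformly in $w$, so (13) follows from (12) for large $n$.

In all three cases, now define

$$\varepsilon(x,x')=r(x,x')+\gamma V_\lambda(x')-V_\lambda(x)-g(x)+\beta g(x').$$

This function is square integrable. Its conditional mean is $(I-\gamma P)(V^*-V_\lambda)-(I-\beta P)g=0$. For fixed $w$, put $\Delta_t=V_\lambda(x_t)-f_w(x_t)$. Then

$$d_t(w)=\varepsilon_t+(g_t-\beta g_{t+1})+(\Delta_t-\gamma\Delta_{t+1}),$$

and summation by parts gives

$$\sum_{t<n}z_td_t(w)=\sum_{t<n}z_t\varepsilon_t+\sum_{t<n}g_t\phi_t-\beta g_nz_{n-1}+\sum_{t<n}z_t(\Delta_t-\gamma\Delta_{t+1}).$$

The first two terms have dual norm $o(\sqrt n)$, by Lemma 3 and (18). So does the third, by (10) and $g_n^2=o(n)$. By (10) and the strong law, the dual norm of the fourth is at most $(C\|V_\lambda-f_w\|_2+o(1))\sqrt n$.

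Choose $w_k$ with $\|V_\lambda-f_{w_k}\|_2\le1/k$. By (14), there is a deterministic constant $C_1$ such that, almost surely, for every $k$,

$$|W_n-w_k|_n\le C_1\sqrt n/k\quad\text{for all large }n. \tag{20}$$

The triangle inequality and the strong law give the first part of (8).

In case (a), (19) implies $\|f_w\|_2^2\le C|w|_n^2/n$. So (20) gives convergence in $L^2(\pi)$, and hence in measure.

In cases (b) and (c), apply Lemma 5 to $k(W_n-w_k)/C_1$. For large $n$ and all $M\in\{2,4,\dots\}$,

$$q\big(\{|V_n-f_{w_k}|>2MC_1/k\}\big)\le C\log M/M^2.$$

Choosing first $M$ and then $k$ large, and using (4), proves convergence in measure. If the chain has a gap, then $\pi\le Cq$ by Proposition 1. For $p<2$ and large $n$ it follows that

$$\|V_n-f_{w_k}\|_p^p\le(C_1/k)^p\Big(4^p+C\sum_{M}(4M)^p\,\frac{\log M}{M^2}\Big).$$

The series over powers of two converges. Letting $k\to\infty$ completes the proof. ∎

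## Appendix D. Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

Each feature will predict the value function perfectly until a certain rare set is visited.

*The sets.* Write $\mu(B)=\int_B\kappa^2d\pi$. Since (7) fails, there are sets $B_k'$ with $\mu(B_k')>kq(B_k')$. Then $q(B_k')\to0$, so $\pi(B_k')\to0$ by (4), and $\mu(B_k')\to0$. Pass to a subsequence with

$$\sum_k\pi(B_k')\le\tfrac12,\qquad\sum_{j>k}\mu(B_j')\le\tfrac12\mu(B_k').$$

Remove from each set all later sets and the set $\{\kappa=0\}$. This gives disjoint sets $B_0,B_1,\dots$, of total $\pi$-measure at most $1/2$, with

$$0<\mu(B_k)\to0,\qquad q(B_k)/\mu(B_k)\to0.$$

Let $c=\min(c_0,1/\delta)$, with $c_0$ from (12). Put $C_2=1/(c(1-\beta))$ and $\epsilon=\min\{1/\mu(S),1/(16C_2^2)\}$. For $k\ge1$ define

$$\eta_k=\big(\epsilon4^{-k}\mu(B_k)\big)^{1/2},\qquad n_k=\lceil k/\eta_k^2\rceil.$$

We thin the sequence once more and choose integers $1=m_0<m_1<\cdots$ recursively. At stage $k$, take $B_k$ so far along the sequence that

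$$n_kq(B_k)\le2^{-k},\qquad\mu(B_k)\le1/m_{k-1}. \tag{21}$$

Then take $m_k$ so large that, with probability at least $1-2^{-k}$,

$$\sum_{t\le m_k}(\kappa^21_{B_j})(x_t)\ge\tfrac12m_k\,\mu(B_j)\qquad\text{for }1\le j\le k. \tag{22}$$

*The features and the reward.* Let $a=(\kappa\wedge1)1_{B_0}$, and set

$$\phi(x)_k=\eta_ka(x)+\kappa(x)1_{B_k}(x)\quad(k\ge1),\qquad r(x,x')=a(x)-\gamma a(x').$$

The features are linearly independent, and $\|\phi\|\le\kappa$ because $\sum_k\eta_k^2\le1$. Also $|r|\le1$ and $V^*=a$. On $B_0$ we have $V_n=\chi_na$, where $\chi_n=\sum_k\eta_kW_{n,k}$.

Call a time $n$ *quiet* if $x_n\notin\bigcup_kB_k$. At such a time $\phi_n=0$. So (12) gives (13) with the constant $c$ above, and $W_n$ is defined. By (14) with $w=0$ and (10),

$$|W_n|_n\le C_2\sqrt n. \tag{23}$$

By the strong law, almost surely every interval $[N,2N]$ with $N$ large contains a quiet time.

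*The first sequence of times.* The initial segment of the trajectory meets only finitely many $B_k$. By (21) and the Borel–Cantelli lemma, almost surely $B_k$ is unvisited up to time $2n_k$ for all large $k$. Take a quiet $n\in[n_k,2n_k]$, and let $w$ be the $k$-th unit vector divided by $\eta_k$. Then $f_w(x_t)=a(x_t)$ for all $t\le n$, so $d_t(w)=0$ for all $t<n$. By (14),

$$(\chi_n-1)^2\sum_{t\le n}a(x_t)^2\le|W_n-w|_n^2\le C\eta_k^{-2}\le Cn/k.$$

Since $\|a\|_2>0$, we have $\chi_n\to1$ along these times.

*The second sequence of times.* Almost surely (22) holds for all large $k$. Take a quiet $n\in[m_k,2m_k]$. On $B_j$, for $j\ge1$, we have $V_n=W_{n,j}\kappa$. Using (22) for $j\le k$, (21) for $j>k$, and then (23), we obtain

$$\sum_jW_{n,j}^2\,\mu(B_j)\le\frac2{m_k}|W_n|_n^2\le4C_2^2.$$

By the Cauchy–Schwarz inequality,

$$\chi_n^2\le4C_2^2\sum_j\frac{\eta_j^2}{\mu(B_j)}\le4C_2^2\epsilon\le\frac14.\qquad∎$$

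### D.2 Proof of Theorem 3

When $W_0=0$, multiplying $\phi$ by a constant and dividing $\delta$ by its square leaves $V_n$ unchanged. It therefore suffices to treat $\delta=\delta^*$ and $\bar\phi\le1$.

*Invertibility.* With $f_t=f_w(x_t)$, the quantity $w^T(\delta^{-1}I+A_n)w$ equals $(\|w\|^2-f_n^2)/\delta^*$ plus the right side of (11). All these terms are nonnegative. Suppose that they all vanish. Since $v>0$, we get $s_t=0$ for $t<n$, then $f_n=0$, and then $w=0$. So $\delta^{-1}I+A_n$ is injective. It is invertible because $A_n$ has finite rank.

*A nearly singular pattern.* Let $\theta=v/u\in(0,1)$. For $m\ge1$ put

$$s_{-1}=0,\qquad s_j=\frac{\gamma}{2\rho}\theta^{m-1-j},\qquad f_j=s_j-\beta s_{j-1}\quad(0\le j<m),\qquad f_m=1.$$

Since $u^2\ge\gamma\beta$,

$$2\rho=1-\gamma\beta+u^2(1-\theta^2)\ge1-\gamma\beta\theta\ge\gamma(1-\beta\theta).$$

Hence $0<f_j=(1-\beta\theta)s_j\le1$ for $1\le j<m$. Also $0<f_0\le1$ once $m$ is at least some $m_0\ge1$. For this pattern only the first square in (11) is nonzero, so

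$$Q_m+1/\delta^*=v^2s_0^2\le C\theta^{2m}. \tag{24}$$

*The chain.* For $k\ge1$ let $m_k=m_0+\lceil2\log k/\log(1/\theta)\rceil$, so that $c/k\le\theta^{m_k/2}\le1/k$. The states are $o$ and the pairs $(k,j)$ with $0\le j\le m_k$. The chain starts at $o$ and moves as follows.

- From $o$ it moves to $(k,0)$ with probability $1/(k(k+1))$.
- From $(k,j)$ with $j<m_k$ it moves to $(k,j+1)$ with probability $\sqrt\theta$, and otherwise to $o$.
- From $(k,m_k)$ it moves to $o$.

The expected remaining length of a cycle is bounded uniformly over the states. Hence $\pi(B)\le Cq(B)$, and the chain has a gap by Proposition 1. Let the $k$-th feature follow the pattern with $m=m_k$ along branch $k$ and vanish elsewhere. Then $\bar\phi=1$.

*Divergence.* Consider the event that the first passage into branch $k$ reaches $(k,m_k)$. These events are independent and have probabilities at least $c/k$. So almost surely infinitely many of them occur.

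When the $k$-th event occurs, let $n$ be the time of arrival at $(k,m_k)$. The $k$-th trace coordinate was zero before this passage, and all other features vanish on the branch. Row $k$ of (2) therefore reads

$$(1/\delta^*+Q_{m_k})\,W_{n,k}=\sum_{j<m_k}s_j\ge\frac{\gamma}{2\rho}.$$

By (24), $V_n(x_n)=W_{n,k}\ge ck^4$. The state $x_n=(k,m_k)$ has stationary probability at least $ck^{-3}$, so $\|V_n\|_1\ge ck$.

The probability that branch $k$ is not entered during the first $k^3$ cycles is at most $e^{-k/2}$. By the Borel–Cantelli lemma and the strong law, $n\le2\bar\tau k^3$ for all large $k$. Hence $n^{-1}\sum_{t\le n}V_n(x_t)^2\ge ck^5$ at these times. ∎
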